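# How Much Can Tuning Accelerate Sinkhorn? Sharp Exponents for Partial Optimal Transport between Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn solvers for Partial Optimal Transport (POT) are often tuned by lowering the entropic parameter $\gamma$ during the run. We determine, up to logarithmic factors, what this can achieve for the squared Euclidean cost. If an optimal plan has dimension $k\in[1,2]$, repeatedly halving $\gamma$ reaches accuracy $\varepsilon$ in $\tilde{\mathcal O}(\varepsilon^{-1-k/2})$ iterations, for arbitrary weights, outliers and ambient dimension. No nonincreasing schedule has a better exponent, even if it is chosen with knowledge of the instance. A fixed $\gamma$ needs $\Omega(\varepsilon^{-2})$ iterations already on four collinear points. Tuning therefore lowers the worst-case exponent from $2$ to $3/2$ on the line, and leaves it at $2$ in the plane and in all higher dimensions.

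## 1. Introduction

Sinkhorn's algorithm is the standard solver for Optimal Transport (OT) [2], and dummy nodes extend it to POT [3, 4]. Truong et al. [1] asked whether tuning $\gamma$ improves its complexity. They stated a bound of order $\varepsilon^{-3-o(1)}$ and experimented with colors and point clouds in $\mathbb R^3$. For balanced OT, a fixed $\gamma$ gives $\tilde{\mathcal O}(\varepsilon^{-2})$ iterations [6], and this bound transfers to POT (Section 6.1).

The tuning used in practice is *cooling*, also called annealing or $\varepsilon$-scaling: one lowers $\gamma$ gradually and keeps the potentials [7]. To our knowledge, no earlier analysis shows that cooling improves the exponent $2$ for arbitrary weights without paying a polynomial in the number of points. This raises two questions:

1. Does cooling provably accelerate Sinkhorn on geometric data?
2. What is the best exponent, and at which dimension does the gain disappear?

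Our contributions are the following.

1. We prove an $\tilde{\mathcal O}(\varepsilon^{-1-k/2})$ bound, where $k$ is the dimension of the *transported* part of the data. The main tool is an exchange lemma for dual solutions, in the spirit of Sard's theorem [17].
2. We prove a matching lower bound for every $k\in[1,2]$ and every cooling schedule. The instances lie on planar Koch curves and are inspired by Whitney's function that is nonconstant on a connected set of critical points [16].
3. We show that no fixed $\gamma$ obtains any of this gain.

| Instances | Best fixed $\gamma$ | Best cooling schedule (this paper) |
|---|---|---|
| On a line | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-3/2})$ |
| Optimal plan of dimension $k\in[1,2]$ | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-1-k/2})$ |
| In $\mathbb R^d$, $d\ge2$ | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-2})$ |

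**Table 1.** Worst-case number of Sinkhorn iterations for the squared Euclidean cost.

These results concern Sinkhorn's algorithm itself. Methods of a different type solve OT and POT in $\tilde{\mathcal O}(n^2/\varepsilon)$ operations [4, 15].

## 2. Preliminaries

### 2.1 Problem formulation

**Notation.** We write $\operatorname{osc}f=\max f-\min f$, $H(X)=-\sum X_{ij}\log X_{ij}$ and $\varphi(x)=e^x-1-x$. The symbol $\lesssim$ hides absolute constants, and $\tilde{\mathcal O}$ hides powers of $\log(n/\varepsilon)$. Throughout, $\varepsilon$ is sufficiently small.

Given points $x_i,y_j\in\mathbb R^d$ with weights $r,c$ and a mass $0<s\le\min\{\|r\|_1,\|c\|_1\}$, put $C_{ij}=\|x_i-y_j\|^2$ and
$$\mathrm{OPT}=\min\{\langle C,X\rangle: X\ge0,\ X\mathbf 1\le r,\ X^\top\mathbf 1\le c,\ \mathbf 1^\top X\mathbf 1=s\}.$$
We scale so that $C_{ij}\le1$ and $\|r\|_1+\|c\|_1-s=1$. Adding a dummy row and column of cost zero gives a balanced problem with probability marginals $p,q$ and the same value (Section 6.1). We work with this problem, and $n$ bounds its numbers of rows and columns.

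**Definition 1.** A matrix $X\ge0$ is *$\varepsilon$-accurate* if
$$\|X\mathbf 1-p\|_1+\|X^\top\mathbf 1-q\|_1\le\varepsilon\quad\text{and}\quad\langle C,X\rangle\le\mathrm{OPT}+\varepsilon .$$
Rounding turns such a matrix into a feasible POT plan of cost at most $\mathrm{OPT}+3\varepsilon$.

**Definition 2.** An instance has *dimension $(k,A)$* if, for some optimal POT plan $X^\star$ and all $h\in(0,1]$, the set $\{(x_i,y_j):X^\star_{ij}>0\}\subset\mathbb R^{2d}$ can be covered by at most $Ah^{-k}$ sets of diameter at most $h$.

Untransported points play no role in this definition. For example, $k=1$ if the transported points lie on a curve of bounded length and move by a Lipschitz map. Every instance in $\mathbb R^d$ has dimension $(d,A_d)$, by Minty's argument [18]. Indeed, two pairs in an optimal support satisfy $\langle x-x',y-y'\rangle\ge0$, so their distance is at most $\|(x+y)-(x'+y')\|$.

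### 2.2 Sinkhorn iterations

For a row potential $f$, define
$$f^\gamma_j=\gamma\log q_j-\gamma\log\sum_i e^{(f_i-C_{ij})/\gamma},\qquad X_\gamma(f)_{ij}=e^{(f_i+f_j^\gamma-C_{ij})/\gamma}.$$
This matrix has column sums $q$. Let $\rho$ be its row sums and $E_\gamma(f)=\|\rho-p\|_1$. One Sinkhorn iteration is $\Phi_\gamma f=f+\gamma\log(p/\rho)$. A *cooling schedule* is any sequence $\gamma_1\ge\gamma_2\ge\dots>0$. It generates $f^0=0$ and $f^t=\Phi_{\gamma_t}f^{t-1}$.

A pair $(f,g)$ has *slack* $S_{ij}=C_{ij}-f_i-g_j$ and *value* $\langle f,p\rangle+\langle g,q\rangle$. It is *feasible* if $S\ge0$. The pair $(f,f^\gamma)$ is feasible because $X_\gamma(f)_{ij}\le1$.

Let $V(\gamma)$ be the minimum of $\langle C,X\rangle-\gamma H(X)$ over couplings, attained at $P_\gamma$. The dual gap is
$$G_\gamma(f,g)=V(\gamma)-\langle f,p\rangle-\langle g,q\rangle+\gamma\sum_{ij}e^{-S_{ij}/\gamma}-\gamma\ \ge0,$$
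and $G_\gamma(f)=\min_gG_\gamma(f,g)=G_\gamma(f,f^\gamma)$. For a feasible pair, $G_0(f,g)$ is $\mathrm{OPT}$ minus its value. It equals $\langle X^\star,S\rangle$, with $X^\star$ extended to the dummy nodes.

We use four standard facts.

- **(F1)** $\Phi_\gamma$ preserves order and commutes with adding constants, so it is nonexpansive for $\|\cdot\|_\infty$ and $\operatorname{osc}$. Also $\operatorname{osc}(\Phi_\gamma f-\gamma\log p)\le1$.
- **(F2)** $E_\gamma(\Phi_\gamma f)\le E_\gamma(f)$, and $G_\gamma(f)-G_\gamma(\Phi_\gamma f)\ge\gamma\,\mathrm{KL}(p\|\rho)\ge\gamma E_\gamma(f)^2/2$.
- **(F3)** $G_\gamma$ is convex with gradient $\rho-p$, and $G_\gamma(f)=\gamma\,\mathrm{KL}(P_\gamma\|X_\gamma(f))$.
- **(F4)** $\partial_\gamma G_\gamma(f)=H(X_\gamma(f))-H(P_\gamma)$, by differentiating $f^\gamma$ and using $V'(\gamma)=-H(P_\gamma)$.

## 3. Algorithm Development

### 3.1 Sinkhorn with halving

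Put $\ell=\log(n/\varepsilon)$.

> **Algorithm 1: Sinkhorn with halving.** Input: $p,q,C,\varepsilon$ and a stage length $T$.
> 1. Set $f\gets0$. Let $M$ be the least integer with $2^{-M}\le\varepsilon/(4\ell)$.
> 2. For $j=0,\dots,M$, apply $\Phi_{2^{-j}}$ to $f$ exactly $T$ times.
> 3. With $\gamma=2^{-M}$, apply $\Phi_\gamma$ another $T$ times.
> 4. Round $X_\gamma(f)$ to a POT plan.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for every instance of dimension $(k,A)$ with $k\in[1,2]$.*

*(a) If $T\ge C_0A\ell^{9/2}\varepsilon^{-1-k/2}$, the final matrix $X_\gamma(f)$ is $\varepsilon$-accurate.*

*(b) If $T\ge C_0A^2\ell^{8}\varepsilon^{-k}$, the final feasible pair $(f,f^\gamma)$ has value at least $\mathrm{OPT}-\varepsilon$.*

*The algorithm performs $\mathcal O(\ell T)$ iterations.*

*Remark 1.* Neither $k$ nor $A$ needs to be known. One can rerun with doubled $T$ until $E_\gamma(f)\le\varepsilon/4$. For $k>2$, the general bound $\tilde{\mathcal O}(\varepsilon^{-2})$ applies.

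### 3.2 Limits of tuning

**Theorem 2.** *Fix $k\in[1,2]$. There are constants $A,C_1$ such that, for every small $\varepsilon$, some planar instance of dimension $(k,A)$ with $n\le\varepsilon^{-k/2}$ has the following property. For every cooling schedule and every*
$$t\le\varepsilon^{-1-k/2}/\log^{C_1}(1/\varepsilon),$$

*(a) the matrix $X_\gamma(f^t)$ is not $\varepsilon$-accurate for any $\gamma>0$;*

*(b) every feasible pair $(f^t,g)$ has value less than $\mathrm{OPT}-\varepsilon^{2-k/2}$.*

*For $k=1$ the instance lies on a line.*

**Theorem 3.** *For every small $\varepsilon$ there is an instance on four collinear points on which Sinkhorn, at any fixed $\gamma$, needs $\Omega(\varepsilon^{-2})$ iterations to make $X_\gamma(f^t)$ $\varepsilon$-accurate.*

*Remark 2.* These instances transport all their mass, so the lower bounds also hold for ordinary OT. Theorem 2(b) shows that Theorem 1(b) is sharp at $k=1$ and $k=2$. On the instance of Theorem 3, accuracy requires $\gamma=\mathcal O(\varepsilon)$. Hence the choice $\gamma\asymp\varepsilon^{1/p}$ with exponent $p>1$, proposed in [1], cannot give an $\varepsilon$-accurate iterate there.

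### 3.3 Theoretical lemmas

Complete proofs are in Section 6. The first lemma compares Sinkhorn with an arbitrary potential.

**Lemma 1.** *For $\gamma\le1$ and all $f,\bar f$,*
$$G_\gamma(\Phi_\gamma^Tf)\le G_\gamma(\bar f)+\frac{\min\{2,\operatorname{osc}(f-\bar f)\}^2+8G_\gamma(f)}{2\gamma T}.$$

The second lets a regularized and an unregularized solution trade places.

**Lemma 2.** *Let the instance have dimension $(k,A)$, let $\gamma\le1$, and put $\zeta=e^{-10\ell}$. For any feasible pairs $(f,g)$, $(f',g')$ there are feasible pairs $(\hat f,\hat g)$, $(\hat f',\hat g')$ with*
$$\operatorname{osc}(\hat f-f')+\operatorname{osc}(\hat f'-f)\lesssim A\ell^3\gamma^{1-k/2},$$
$$G_\gamma(\hat f,\hat g)+G_0(\hat f',\hat g')\le(1+8/\ell)\big(G_\gamma(f,g)+G_0(f',g')\big)+5\zeta .$$

*Remark 3.* Where both pairs have small slack, $f-f'$ is nearly critical: it varies by $\tilde{\mathcal O}(\gamma)$ across a cell of diameter $\sqrt\gamma$. Its nearly critical values thus occupy a set of length $\tilde{\mathcal O}(\gamma^{1-k/2})$, which is small when $k<2$.

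The lower bounds use the classical Koch–Knopp curves [20], with an explicit distortion bound.

**Lemma 3.** *For $k\in[1,2)$ there is a planar curve $z:[0,1]\to\mathbb R^2$ of diameter $1$ such that*
$$\kappa^{-1}|t-t'|^{2/k}\le\|z(t)-z(t')\|^2\le16|t-t'|^{2/k},\qquad\kappa=16\,(2^{2/k-1}-1)^{-2}.$$
*The points $z(t)$ and $z(1-t)$ are mirror images in a fixed line. For $k=1$ the curve is a segment.*

**The hard instance.** Let $L\ge2$ be a power of two and set
$$a=L^{-2/k},\qquad D=La\le1 .$$
Fix $0<b\le a/4$ and a small $\delta>0$. *Site* $I\in\{1,\dots,L\}$ consists of the two *twins* $z\big((I-\frac12)/L\pm\frac12b^{k/2}\big)$. Number the $n=2L$ points along the curve, and let $\nu(i)$ be the site of point $i$.

These points are both the sources and the targets. The marginal $p$ is uniform. The marginal $q$ equals $(1-\delta)/n$ on the first half and $(1+\delta)/n$ on the second. Define the *asymmetry*
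$$\alpha(f)=\max_i|f_i-f_{n+1-i}|.$$
In the lower bounds we write $\ell=\log(1/\varepsilon)$.

**Lemma 4.** *There is an absolute $c_0>0$ such that the following holds. Suppose $b\le c_0a/(\kappa\ell)$, $\delta\le c_0b/\kappa$ and $\varepsilon\le c_0\delta/\kappa$. Then $\mathrm{OPT}\ge\delta D/(16\kappa)$. If $X_\gamma(f)$ is $\varepsilon$-accurate, then $\gamma\le16b$ and $\alpha(f)\ge D/(32\kappa)$.*

**Lemma 5.** *There is an absolute $C_2$ such that the following holds. Suppose $\kappa\lesssim\ell^2$, $B\ge\ell^{C_2}$ and $\varepsilon\le\delta\le a/B^2$. Then every cooling schedule satisfies*
$$\alpha(f^t)\le\ell^{C_2}D/B+3a\delta t\qquad\text{for all }t.$$

*Remark 4.* An accurate plan needs a potential difference of about $D$ between the two halves. When $\gamma\ge a$, neighboring sites exchange mass freely and this difference does not build up. When $\gamma<a$, it grows by at most $3a\delta$ per iteration.

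## 4. Conclusion

For point clouds whose optimal plan has dimension $k\ge1$, the best exponent that cooling gives Sinkhorn is $1+\min\{k,2\}/2$. Gains observed in the plane or in $\mathbb R^3$ must therefore rely on properties of the data beyond their ambient dimension. Our lower bounds concern the iterates and their dual values under nonincreasing schedules. They do not cover reheating, momentum or arbitrary post-processing.

## 5. Additional Literature Review

The closest precursor of Theorem 1 is Schmitzer's analysis of $\varepsilon$-scaling [7]. Following the auction algorithm, it bounds the change of the optimal potentials between two values of $\gamma$, with a factor at least linear in $n$. Lemma 2 replaces that factor by a covering number and applies to inexact solutions. Its rearrangement of potentials is related to translation submodularity in discrete convex analysis [19].

Chen et al. [10] use a schedule to obtain logarithmic dependence on $1/\varepsilon$, at a polynomial price in the size of the instance. Chizat [8] and Lipinski and Buze [9] prove convergence of annealed variants. The latter keep the potentials between temperatures, as we do.

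At fixed $\gamma$, faster rates are known for regular densities [11, 12] and with instance-dependent constants [14]. He [13] proves upper and lower bounds for scaling a prescribed kernel. A lower bound for one kernel does not constrain a schedule, because large values of $\gamma$ move the potentials quickly. Lemma 5 addresses this difficulty.

## 6. Appendix

### 6.1 From POT to balanced OT

Following [3], set $p=(r,\|c\|_1-s)$ and $q=(c,\|r\|_1-s)$, and delete nodes of mass zero. Every POT plan extends to a coupling of the same cost.

Conversely, if a coupling puts mass $m$ on the dummy–dummy entry, its real block has mass $s+m$. Multiplying that block by $s/(s+m)$ gives a POT plan of no larger cost. So the two problems have the same value.

We use the rounding of [5, Lemma 7]. It maps any $X\ge0$ to a coupling $\bar X$ of $p,q$ with
$$\|\bar X-X\|_1\le2\big(\|X\mathbf 1-p\|_1+\|X^\top\mathbf 1-q\|_1\big).\tag{1}$$

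### 6.2 Proof of Lemma 1

We adapt the usual distance argument for gradient descent. For $t\ge1$ let $f_t=\Phi_\gamma^tf$. Let $d_t$ be $f_t-\Phi_\gamma\bar f$, shifted to have $p$-mean zero, and write $\|d\|_p^2=\sum p_id_i^2$. By (F1),
$$\|d_t\|_\infty\le2,\qquad\|d_1\|_p\le\min\{2,\operatorname{osc}(f-\bar f)\}.$$

Let $\theta=\log(\rho/p)$ at $f_t$, so that $f_{t+1}=f_t-\gamma\theta$. Put $K_t=\mathrm{KL}(p\|\rho)=\sum p_i\varphi(\theta_i)$. We have $\min\theta\le0\le\max\theta$ and, by (F1), $\operatorname{osc}\theta\le2/\gamma$. The inequality $x^2\le(2+|x|)\varphi(x)$ then gives $\|\theta\|_p^2\le4K_t/\gamma$.

Since $p_i\theta_i=\rho_i-p_i-p_i\varphi(\theta_i)$,
$$\|d_{t+1}\|_p^2\le\|d_t-\gamma\theta\|_p^2\le\|d_t\|_p^2-2\gamma\langle\rho-p,d_t\rangle+8\gamma K_t .$$
By (F2) and (F3), $\langle\rho-p,d_t\rangle\ge G_\gamma(f_T)-G_\gamma(\bar f)$ for $t\le T$, and $\sum_t\gamma K_t\le G_\gamma(f)$. Summing over $t=1,\dots,T$ proves the lemma. ∎

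### 6.3 Proof of Lemma 2

Let $S,S'$ be the two slacks and $Q=G_\gamma(f,g)+G_0(f',g')$. Put $\sigma=12\gamma\ell$ and $\tau=\ell\sigma$. Define levels $\lambda_i=f_i-f'_i$ and $\mu_j=g'_j-g_j$, so that
$$\mu_j-\lambda_i=S_{ij}-S'_{ij}.$$

**Step 1: tight entries have few levels.** Call $(i,j)$ *tight* if $X^\star_{ij}>0$ and $S_{ij},S'_{ij}\le\tau$. For tight $(i,j)$ and $(i',j')$, feasibility gives
$$f_i-f_{i'}\le C_{ij'}-C_{i'j'}+\tau,\qquad f'_{i'}-f'_i\le C_{i'j}-C_{ij}+\tau .$$
Therefore
$$\lambda_i-\lambda_{i'}\le 2\tau+(C_{ij'}+C_{i'j}-C_{ij}-C_{i'j'}).$$
For real points the bracket equals $2\langle x_i-x_{i'},y_j-y_{j'}\rangle$. It is at most $\gamma$ if both pairs lie in a set of diameter $\sqrt\gamma$. The bracket vanishes if both entries use the dummy row, or both use the dummy column.

So the set $Z$ of row levels of tight entries is covered by at most $A\gamma^{-k/2}+2$ intervals of length $3\tau$. Let $U_m$ be the closed $m\tau$-neighborhood of $Z$, and put $w_m=\sum_{i:\lambda_i\notin U_m}p_i$.

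**Step 2: the exchange.** Fix $m\ge0$. Let $\Psi(x)=\int_0^x\mathbf 1[y\notin U_{m+1}]\,dy$ and $\chi_i=\mathbf 1[\lambda_i\notin U_m]$. Define
$$\hat f_i=f_i-\Psi(\lambda_i)-\sigma\chi_i,\qquad\hat g_j=g_j+\Psi(\mu_j),$$
$$\hat f'_i=f'_i+\Psi(\lambda_i)-\sigma\chi_i,\qquad\hat g'_j=g'_j-\Psi(\mu_j).$$
With $\psi_{ij}=\Psi(\mu_j)-\Psi(\lambda_i)$, the new slacks are
$$\hat S_{ij}=S_{ij}-\psi_{ij}+\sigma\chi_i,\qquad\hat S'_{ij}=S'_{ij}+\psi_{ij}+\sigma\chi_i .$$
Since $\psi_{ij}$ lies between $0$ and $S_{ij}-S'_{ij}$, both are at least $\sigma\chi_i$. In particular, both new pairs are feasible.

Moreover, $\hat S_{ij}\ge\min\{S_{ij},\sigma\}$. This is clear if $\chi_i=1$ or $\psi_{ij}\le0$. Otherwise $[\lambda_i,\lambda_i+\tau]\subset U_{m+1}$, so $\psi_{ij}\le S_{ij}-S'_{ij}-\tau$ and $\hat S_{ij}\ge\tau$. As $\gamma n^2e^{-\sigma/\gamma}\le\zeta$, we obtain
$$0\le G_\gamma(\hat f,\hat g)\le G_\gamma(f,g)-\langle X^\star,\psi\rangle+\sigma w_m+\zeta,\tag{2}$$
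$$G_0(\hat f',\hat g')=G_0(f',g')+\langle X^\star,\psi\rangle+\sigma w_m.\tag{3}$$

**Step 3: little mass is far from $Z$.** For every entry, $\psi_{ij}+2S'_{ij}\ge S'_{ij}\ge0$. Suppose $X^\star_{ij}>0$ and $\lambda_i\notin U_{m+2}$. We claim that $\psi_{ij}+2S'_{ij}\ge\tau$.

This is immediate if $S'_{ij}>\tau$. Otherwise $S_{ij}>\tau$, because the entry is not tight. The interval $[\lambda_i,\lambda_i+\tau]$ misses $U_{m+1}$, so $\psi_{ij}\ge\min\{\tau,S_{ij}-S'_{ij}\}\ge\tau-S'_{ij}$. This proves the claim.

Summing against $X^\star$ and using (2) gives
$$\tau w_{m+2}\le\langle X^\star,\psi\rangle+2G_0(f',g')\le2Q+\sigma w_m+\zeta .$$
Since $\sigma/\tau\le1/2$, even $m$ satisfy $w_m\le2^{-m/2}+2(2Q+\zeta)/\tau$.

Choose an even $m\lesssim\ell$ with $\sigma2^{-m/2}\le\zeta$. By (2) and (3), the new gaps sum to at most
$$Q+2\sigma w_m+\zeta\le(1+8/\ell)Q+5\zeta.$$
Finally, $x-\Psi(x)$ has oscillation at most $|U_{m+1}|$. So $\hat f-f'$ and $\hat f'-f$ have oscillation at most $|U_{m+1}|+\sigma\lesssim A\ell^3\gamma^{1-k/2}$. ∎

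### 6.4 Proof of Theorem 1

Let $e_j$ be the gap $G_{2^{-j}}$ at the end of stage $j$. In both parts of the theorem, $T\ge\ell\,2^M$ and $M\lesssim\ell$. Since $G_1(0)\le1+2\log n$, Lemma 1 with an optimal $\bar f$ gives $e_0\lesssim\ell/T$.

Let $j\ge1$ and $\gamma=2^{-j}$, and let $f$ be the potential entering stage $j$. Apply Lemma 2 at temperature $2\gamma$ to $(f,f^{2\gamma})$ and an optimal unregularized pair. This gives a pair $(\hat f',\hat g')$ with $\hat f'$ close to $f$. Apply it again at temperature $\gamma$ to an optimal regularized pair and $(\hat f',\hat g')$. The result is a potential $\bar f$ with
$$\operatorname{osc}(f-\bar f)\lesssim A\ell^3\gamma^{1-k/2},\qquad G_\gamma(\bar f)\le(1+8/\ell)^2e_{j-1}+\mathcal O(\zeta).$$

By (F4), $G_\gamma(f)\le e_{j-1}+2\gamma\ell$. Lemma 1 and $k\ge1$ now give
$$e_j\le\big(1+\mathcal O(1/\ell)\big)e_{j-1}+\mathcal O\big(A^2\ell^6\gamma^{1-k}/T+\zeta\big).$$
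Hence, at the final temperature $\gamma=2^{-M}\asymp\varepsilon/\ell$,
$$e_M\lesssim A^2\ell^7\gamma^{1-k}/T+\ell\zeta .$$
The final pair has value at least $V(\gamma)-e_M\ge\mathrm{OPT}-2\gamma\log n-e_M$. This proves (b).

For (a), apply (F2) to the last $T$ iterations:
$$E_\gamma(f)^2\le\frac{2e_M}{\gamma T}\lesssim\frac{A^2\ell^7\gamma^{-k}}{T^2}+\zeta .$$
So $E_\gamma(f)\le\varepsilon/4$. The matrix $X_\gamma(f)$ is the entropic optimum for its own marginals. Comparing it with the rounding (1) of $X^\star$ to those marginals gives
$$\langle C,X_\gamma(f)\rangle\le\mathrm{OPT}+2E_\gamma(f)+2\gamma\log n\le\mathrm{OPT}+\varepsilon.\qquad∎$$

### 6.5 Proof of Lemma 3

Identify the plane with $\mathbb C$. Choose $\beta\in[0,\pi/4)$ so that $w=2^{-1/k}e^{\mathrm i\beta}$ has real part $1/2$. The similarities $\xi\mapsto w\bar\xi$ and $\xi\mapsto w+(1-w)\bar\xi$ map the triangle $(0,w,1)$ onto its subtriangles $(0,|w|^2,w)$ and $(w,1-|w|^2,1)$. At $w$ these are separated by the angle $\omega=\pi-4\beta$, and
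$$\sin(\omega/2)=\cos2\beta=2^{2/k-1}-1.$$

By the contraction principle, a unique continuous curve from $0$ to $1$ satisfies
$$z(t)=w\,\overline{z(2t)}\quad(t\le\tfrac12),\qquad z(t)=w+(1-w)\,\overline{z(2t-1)}\quad(t\ge\tfrac12).$$
It lies in the triangle, and uniqueness gives $z(1-t)=1-\overline{z(t)}$.

A dyadic interval of length $2^{-j}$ has an image of diameter $2^{-j/k}$. If $2^{-j-1}<|t-t'|\le2^{-j}$, two adjacent such intervals cover $t$ and $t'$. Hence $|z(t)-z(t')|\le4|t-t'|^{1/k}$.

For $t\ge1/2$ we have $\operatorname{Re}z(t)\ge1/2$. By self-similarity, $|z(t)|\ge t^{1/k}/2$ for all $t$. By symmetry and the recursion, $|z(t)-w|\ge|t-\frac12|^{1/k}/2$. So for $t\le\frac12\le t'$,
$$|z(t)-z(t')|\ge\sin(\omega/2)\big(|z(t)-w|+|z(t')-w|\big)\ge\tfrac14\sin(\omega/2)\,|t-t'|^{1/k}.$$
The general case follows by rescaling the smallest dyadic interval containing $t$ and $t'$. ∎

### 6.6 Proof of Lemma 4

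By Lemma 3, twins have cost in $[b/\kappa,16b]$, consecutive points have cost at most $16a$, and
$$C_{ij}\ge\frac a{4\kappa}|\nu(i)-\nu(j)|.\tag{4}$$
Also $\varepsilon\le\delta\le2c_0/n$, and
$$\langle q-p,\nu\rangle=\delta L/4,\qquad\langle p-q,f\rangle\le\delta\alpha(f)/2.\tag{5}$$
Equations (4) and (5) give $\mathrm{OPT}\ge\delta D/(16\kappa)$. Passing the cumulative excess, which is at most $\delta/2$, from each point to the next gives $\mathrm{OPT}\le16\delta D$.

Now let $X=X_\gamma(f)$ be $\varepsilon$-accurate, with slack $S_{ij}=-\gamma\log X_{ij}$.

**Step 1: the temperature is low.** The cost of $X$ is at most $17\delta$, so its off-diagonal mass is at most $17\delta\kappa/b\le17c_0$. Suppose $\gamma>16b$. Twins $i,i'$ then satisfy $X_{ii'}X_{i'i}\ge e^{-2}X_{ii}X_{i'i'}$. So the off-diagonal mass $o$ in their two columns obeys $o\ge\frac2e\big(\frac{1-\delta}n-o\big)$, which gives $o\ge0.4/n$. Summing over sites gives off-diagonal mass at least $1/5$, a contradiction.

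**Step 2: the diagonal has small slack.** Call an entry *heavy* if $X_{ij}\ge\varepsilon^{10}$. Heavy entries have slack at most $\sigma:=10\gamma\ell\le160c_0a/\kappa$. The other entries have total mass at most $\varepsilon^8$.

Since $\varepsilon+\varepsilon^8+\delta<1/n$, the heavy entries satisfy Hall's condition and contain a permutation $\pi$. On a cycle of $\pi$ of length $m$,
$$\sum C_{i\pi(i)}+\sum S_{ii}=\sum S_{i\pi(i)}\le m\sigma .$$
If the cycle visits more than one site, at least half of its steps change site. By (4) its cost is then at least $ma/(8\kappa)>m\sigma$, which is impossible. Thus $m\le2$, and $S_{ii}\le2\sigma$ for every $i$.

**Step 3: the potential falls along the curve.** We have
$$f_i-f_j=C_{ij}-S_{ij}+S_{jj}.$$
Hence $|f_i-f_j|\le C_{ij}+2\sigma$ for all $i,j$, and $\operatorname{osc}f\le34D$.

Let $F_i$ be the mean of $f$ over the site of $i$, so $|F_i-f_i|\le8b+\sigma$. For a heavy entry between different sites,
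$$F_i-F_j\ge C_{ij}-3\sigma-16b\ge\frac a{8\kappa}|\nu(i)-\nu(j)|.$$
So $F^*=F+a\nu/(8\kappa)$ satisfies $F^*_i\ge F^*_j$ on every heavy entry, and $\operatorname{osc}F^*\le35D$. Summing $X_{ij}(F_i^*-F_j^*)$ and using the marginal error gives $\langle p-q,F^*\rangle\ge-70\varepsilon D$.

Since $\langle p-q,F\rangle=\langle p-q,f\rangle$, equation (5) yields
$$\frac{\delta\,\alpha(f)}2\ge\frac{\delta D}{32\kappa}-70\varepsilon D\ge\frac{\delta D}{64\kappa}.\qquad∎$$

### 6.7 Proof of Lemma 5

A superscript $\circ$ refers to the symmetric problem, in which $q$ is replaced by the uniform vector. In this proof, $\tilde{\mathcal O}$ hides powers of $\ell$ that do not depend on $B$.

The map $\Phi^\circ_\gamma$ commutes with the reflection $i\mapsto n+1-i$, so by (F1) it does not increase $\alpha$. Also
$$(\Phi_\gamma f-\Phi_\gamma^\circ f)_i=-\gamma\log\sum_jR_{ij}\,nq_j,\tag{6}$$
where $R$ is $X_\gamma^\circ(f)$ with each row normalized to sum to one. The right side has oscillation at most $3\gamma\delta$. For any choice of the instance parameters, we therefore have
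$$\alpha(\Phi_\gamma f)\le\alpha(f)+3\gamma\delta.\tag{7}$$

In Steps 1–3, fix $\gamma\in[a,1]$ and put $\Lambda=\gamma^{-k/2}\le L$.

**Step 1: the symmetric optimum.** By symmetry and uniqueness, $P=P_\gamma^\circ$ has the form $P_{ij}=\xi_i\xi_jK_{ij}$ with $K=e^{-C/\gamma}$. Its potential $f_\gamma=\gamma\log\xi$ has $\alpha(f_\gamma)=0$.

Let $\Lambda_0\in[\Lambda,2\Lambda)$ be a power of two. Split the points into $\Lambda_0$ consecutive blocks of size $m=n/\Lambda_0$. Write $I\sim J$ for equal or adjacent blocks. By Lemma 3, $K_{ij}\ge e^{-64}$ on such blocks, and $K_{ij}\le e^{-l/(4\kappa)}$ when $l$ whole blocks separate $i$ from $j$.

The rows of a block have total mass $m/n$, so $\xi$ sums to $\mathcal O(\sqrt{m/n})$ on each block. Hence $(K\xi)_i\lesssim\kappa\sqrt{m/n}$. The identity $\xi_i(K\xi)_i=1/n$ gives first $\xi_i\gtrsim1/(\kappa\sqrt{mn})$, and then $\xi_i\lesssim\kappa/\sqrt{mn}$. Thus
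$$P_{ij}\lesssim\frac{\kappa^2}{mn}\ \text{ everywhere},\qquad P_{ij}\gtrsim\frac1{\kappa^2mn}\ \text{ on blocks }I\sim J.\tag{8}$$

**Step 2: a small gap forces a nearly symmetric potential.** Let $\Delta=G^\circ_\gamma(f)/\gamma$. We show that
$$\operatorname{osc}(\Phi_\gamma f-f_\gamma)\lesssim\gamma\kappa^4\Lambda(\sqrt\Delta+\Delta)+\gamma\delta.\tag{9}$$

Write $X^\circ_\gamma(f)_{ij}=P_{ij}e^{u_i+v_j}$. By (F3), $\Delta=\sum P_{ij}\varphi(u_i+v_j)$. Since $|x|\lesssim\sqrt{\varphi(x)}+\varphi(x)$, the lower bound in (8) gives
$$\sum_{I\sim J}\frac1{m^2}\sum_{i\in I,\,j\in J}|u_i+v_j|\lesssim\eta:=\kappa^2\Lambda(\sqrt\Delta+\Delta).$$
Chaining along the blocks shows that all block means of $u$ and $-v$ lie within $\mathcal O(\eta)$ of one constant. Shift $u$ and $v$ in opposite directions to make this constant zero.

The terms with $I=J$ show that each of $u,v$ is the sum of a vector of sup norm $\mathcal O(\eta)$ and a vector of $\ell_1$ norm $\mathcal O(m\eta)$. The matrix $nP$ is symmetric and stochastic, so the upper bound in (8) gives
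$$\|nPu\|_\infty+\|nPv\|_\infty\lesssim\kappa^2\eta.$$

By Jensen's inequality, $v=-\log(nPe^u)\le-nPu$. Up to an additive constant, $(\Phi_\gamma^\circ f-f_\gamma)/\gamma$ equals $-\log(nPe^v)$, which lies between $-\max v$ and $-nPv$. Its oscillation is therefore $\mathcal O(\kappa^2\eta)$. Together with (6), this proves (9).

**Step 3: the gap contracts.** Let $f_+=\Phi_\gamma f$, $\Delta_+=G_\gamma^\circ(f_+)/\gamma$ and $E_+=E^\circ_\gamma(f_+)$. We show that
$$\Delta_+\le(1-1/W)\Delta+3\delta^2\quad\text{for some }2\le W=\tilde{\mathcal O}(\Lambda/\gamma).\tag{10}$$

Normalizing the columns to $q$ instead of the uniform vector raises the symmetric gap by $-\frac\gamma2\log(1-\delta^2)\le\gamma\delta^2$. The row update then lowers it by at least $\gamma E_\gamma(f)^2/2$. By (F2), $E_+\le E_\gamma(f_+)+\delta\le E_\gamma(f)+\delta$. Hence
$$\Delta_+\le\Delta-E_+^2/4+2\delta^2.\tag{11}$$

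Now (10) is immediate if $\Delta\le\delta^2$ or $\Delta_+\le\Delta/2$. Otherwise, convexity gives $\Delta_+\le E_+\operatorname{osc}(f_+-f_\gamma)/\gamma$. So (F1) and (9) imply
$$\Delta\lesssim E_+/\gamma,\qquad\Delta\lesssim E_+\kappa^4\Lambda(\sqrt\Delta+\Delta).$$
If $\Delta\le1$, the second bound gives $\Delta\lesssim\kappa^8\Lambda^2E_+^2$. If $\Delta>1$, the product of the two bounds gives $\Delta\lesssim\kappa^4(\Lambda/\gamma)E_+^2$. Since $\Lambda\le1/\gamma$, (11) yields (10) in both cases.

**Step 4: a long stay in one temperature range resets the asymmetry.** Let $\Gamma=2^{-j}\in[a,1]$. From now on $\Lambda=\Gamma^{-k/2}$, and $W=\tilde{\mathcal O}(\Lambda/\Gamma)$ is valid in (10) throughout $(\Gamma/2,\Gamma]\cap[a,1]$. Consider any $N=\lceil BL/\Gamma\rceil$ consecutive iterations with temperatures in this range. We show that one of them ends with $\alpha=\tilde{\mathcal O}(D/B)$.

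Put $y=\big(G^\circ_\gamma(f)/\Gamma+\delta^2\big)^{1/2}$. Two distributions on $n^2$ points at $\ell_1$ distance $x\le1/2$ have entropies differing by at most $x\log(n^2/x)$ [21, Theorem 17.3.3]. The difference never exceeds $2\log n$. With (F3), (F4) and Pinsker's inequality, this gives $|\partial_\gamma G^\circ_\gamma(f)|\lesssim\ell y$. Hence $|\partial_\gamma y|\lesssim\ell/\Gamma$.

By (10), an iteration maps $y^2$ to at most $(1-1/W)y^2+4\delta^2$. Let $y_t$ be the value of $y$ at $(f^{t-1},\gamma_t)$, and let $Y_t=(y_t-\delta\sqrt{8W})_+$. Then
$$Y_{t+1}\le\Big(1-\frac1{4W}\Big)Y_t+\mathcal O\Big(\ell\,\frac{\gamma_t-\gamma_{t+1}}\Gamma\Big).$$
The last terms sum to $\mathcal O(\ell)$ because the schedule is nonincreasing. Initially $Y\lesssim\Gamma^{-1/2}\le\varepsilon^{-1/2}$, by (F1) and (F3). For $C_2$ large we have $N/W\ge\ell^2$, so the contribution of this initial value falls below $\delta$ within $N/2$ steps. Averaging over the second half of the window, some $t$ satisfies
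$$y_t\lesssim\delta\sqrt W+\ell W/N=\tilde{\mathcal O}\Big(\delta\sqrt{\Lambda/\Gamma}+\frac\Lambda{BL}\Big).$$

Since $\Lambda\le1/\Gamma$, $\Lambda\le L$ and $\delta\le\Gamma/B^2$, we have $y_t\le1$ for $C_2$ large. Then (9) gives
$$\alpha(f^t)=\tilde{\mathcal O}(\Gamma\Lambda y_t)=\tilde{\mathcal O}\Big(\delta\Lambda\sqrt{\Gamma\Lambda}+\frac{\Gamma\Lambda^2}{BL}\Big)=\tilde{\mathcal O}(D/B).$$
The last step uses $\delta L\le D/B^2$ and $\Gamma\Lambda^2=\Gamma^{1-k}\le a^{1-k}=DL$.

**Step 5: the whole run.** First consider $\gamma>1$. Any two rows of $R$ agree entrywise up to a factor $e^{2/\gamma}$. The Jacobian of $\Phi^\circ_\gamma$ is $R$ times a stochastic matrix, so $\Phi_\gamma^\circ$ contracts $\operatorname{osc}$, and hence $\alpha$, by the factor $1-e^{-2}$. The same comparison of rows shows that (6) has oscillation $\mathcal O(\delta)$. So $\alpha(f^t)\lesssim\delta$ as long as $\gamma_t>1$.

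Now fix $t$. Start from the latest time up to $t$ that is $0$, has temperature above $1$, or is a reset from Step 4. Between that time and $t$, each of the $\mathcal O(\ell)$ ranges contains fewer than $N$ iterations, since the iterations in a range are consecutive. By (7), these add $\mathcal O(\ell BL\delta)=\mathcal O(\ell D/B)$ to $\alpha$ in total. Every remaining iteration has $\gamma<a$ and adds at most $3a\delta$. ∎

### 6.8 Proofs of Theorems 2 and 3

**Theorem 2.** Use the curve of parameter $k'=k$ if $k<2$, and $k'=2-1/\ell$ if $k=2$. In both cases $\kappa\lesssim\ell^2$ for small $\varepsilon$. Let $B$ be a sufficiently large fixed power of $\ell$, and set
$$\delta=B\varepsilon,\qquad b=B^2\varepsilon .$$
Let $L$ be the largest power of two with $a=L^{-2/k'}\ge B^3\varepsilon$. Then $L\asymp(B^3\varepsilon)^{-k/2}$ and $D\gtrsim\varepsilon^{1-k/2}$, and Lemmas 4 and 5 apply.

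For $t\le L/(200\kappa\delta)$, Lemma 5 gives $\alpha(f^t)<D/(32\kappa)$. This range includes all $t\le\varepsilon^{-1-k/2}/\ell^{C_1}$ for a suitable $C_1$, so (a) follows from Lemma 4.

For (b), feasibility and $C_{jj}=0$ give $g\le-f^t$. By (5) and Lemma 4, the value is at most
$$\langle p-q,f^t\rangle\le\frac{\delta D}{64\kappa}\le\mathrm{OPT}-\frac{\delta D}{32\kappa}<\mathrm{OPT}-\varepsilon^{2-k/2}.$$

It remains to check the dimension. For $k=2$ it follows from Minty's argument in Section 2.1.

For $k<2$, the off-diagonal support of an optimal plan has no directed cycle, since mass on a cycle could be moved to the diagonal. The off-diagonal part is thus an acyclic flow of value $\delta/2<1/n$, and every diagonal entry is positive. A small amount of mass on any used entry $(i,j)$ can then be rerouted through the intermediate points. So optimality forces $C_{ij}\le16a|i-j|$.

Lemma 3 gives $C_{ij}\gtrsim a|i-j|^{2/k}/\kappa$ for $|i-j|\ge2$. Hence $|i-j|$ is bounded on the support by a constant depending only on $k$. The support therefore has $\mathcal O_k(L)$ pairs, which suffices for $h\le\sqrt a$. For larger $h$, cutting $[0,1]$ into intervals of length comparable to $h^k$ covers it by $\mathcal O_k(h^{-k})$ sets of diameter at most $h$. ∎

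**Theorem 3.** Take $k=1$ and $L=2$, so that $n=4$, $\kappa=16$ and $D=1/2$. Set $\delta=\kappa\varepsilon/c_0$ and $b=\kappa\delta/c_0$. By Lemma 4, an $\varepsilon$-accurate iterate requires $\gamma\le16b\lesssim\varepsilon$ and $\alpha(f^t)\gtrsim1$. By (7), $\alpha(f^t)\le3\gamma\delta t\lesssim\varepsilon^2t$. Hence $t\gtrsim\varepsilon^{-2}$. ∎
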